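\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\pow}{\mathrm{pow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The False Discovery Rate of a Graph Filter: A Determinant Formula for Network Multiple Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
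\maketitle

\begin{abstract}
We study multiple hypothesis testing on a sensor network when the $p$-value thresholds are obtained by low-pass filtering the decisions themselves. This rule is suggested by the bandlimited model of Jian, G\"olz, Ji, Tay and Zoubir. For the Beta densities they use, the oracle threshold at each sample point is a fixed multiple $\eta$ of the local rejection probability. The filter that passes only the zero frequency gives the Benjamini--Hochberg procedure. For every kernel averaging filter on every graph, we prove that the worst-case false discovery rate with independent null $p$-values is exactly $1-\prod_k(1-\eta\mu_k)$, where the $\mu_k$ are the eigenvalues of the filter. The proof rests on an identity for the random walk on the discoveries: its restriction to the false discoveries has an expected characteristic polynomial that does not depend on the alternative $p$-values. The identity also gives a sharp bound on the number of entirely false clusters. Finally, we show that a data-driven $\eta$ controls the false discovery rate in finite samples under arbitrary alternatives and attains the oracle power in the Beta model.
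\end{abstract}

\section{Introduction}\label{sec:intro}

A physical phenomenon monitored by a sensor network usually affects neighboring sensors at neighboring times. Graph signal processing describes this regularity through graph frequencies and exploits it with low-pass filters \cite{Shuman}. In a detection problem, each sensor reports a $p$-value at each sampling time. One then wants to use the same regularity to make more discoveries while limiting the false discovery rate (FDR).

Jian et al.\ \cite{Jian} let a bandlimited signal on the joint vertex--time domain determine the local distribution of the $p$-values. They estimate its Fourier coefficients by maximum likelihood and threshold the estimated local false discovery rate (lfdr). This controls the FDR asymptotically when the bandwidth is fixed and the model is correct. Their implementation uses the densities $\beta p^{\beta-1}$, which have a special property: the optimal threshold at a sample point is proportional to the probability of rejecting there. A smooth rejection probability can be estimated by filtering the binary decisions. This leads to our question. \emph{If the thresholds are simply a low-pass filtered copy of the decisions, what is the FDR, and what does each graph frequency contribute to it?}

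The answer is classical for the filter that averages over the whole network, since the rule is then the Benjamini--Hochberg (BH) procedure \cite{BH}. With independent uniform nulls, its FDR equals the nominal level times the null proportion, whatever the alternatives \cite{BY}. Under the global null this is the identity of Simes \cite{Simes}. Averaging within disjoint groups runs BH separately on each group, a practice examined in \cite{Efron}. When neighborhoods overlap, one decision can affect thresholds across the whole graph. The best finite-sample bound that we know of in this case comes from the self-consistency argument of Blanchard and Roquain \cite{BR}. It is the gain $\eta$ times the trace of the filter, and it is vacuous once the trace reaches $1/\eta$.

Other methods use spatial structure in different ways. The paper \cite{LiBarber} learns weights from the large $p$-values and bounds the FDR inflation by a Rademacher complexity. The paper \cite{LAWS} uses kernel estimates of the null proportion and obtains asymptotic control. Finite-sample control with learned thresholds is available through masking \cite{AdaPT}, cross-weighting \cite{IHW}, and mirror statistics with leave-one-out kernel fits \cite{Perets}. These methods limit the influence of a small $p$-value on its own threshold. They do not quantify the effect of feeding the decisions back.

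In this paper, we determine that effect exactly. Our contributions are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:identity} is a determinant identity that holds for arbitrary alternatives. The exact FDR formula for BH is its rank-one case. For positive semidefinite kernels, it gives the exact law of the false members of a determinantal sample of the discoveries (Corollary~\ref{cor:dpp}).
\item Theorem~\ref{thm:worst} gives the exact worst-case FDR for every kernel, gain and null region. It replaces the trace bound with a determinant and also covers the worst cluster of discoveries.
\item Theorem~\ref{thm:excess} shows that feedback costs little when there are many discoveries per frequency. Theorems~\ref{thm:control} and~\ref{thm:power} use this to obtain finite-sample FDR control together with the oracle power of \cite{Jian} in the Beta model.
\end{enumerate}

Several ingredients are due to others. Setting a group of null $p$-values to zero is a standard device, related to the moment calculations for BH in \cite{FZ}. Under the global null, our formula for the probability of no rejection is a continuous form of the determinant count of sandpile configurations and $G$-parking functions \cite{Dhar,Gabrielov}, \cite[Theorem~2.1]{PS}. We pass from determinants to the FDR by adapting the use of Hadamard's inequality by Klee, Narayanan and Sauermann \cite{KNS} for counting spanning trees. To our knowledge, the identity under arbitrary alternatives and the resulting FDR formula are new.

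Section~\ref{sec:model} defines the model and the rule. Section~\ref{sec:main} states the results, Section~\ref{sec:num} evaluates them on examples, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\emph{Notation:} The indicator vector of a set $\cS$ is $\one_\cS$, the indicator of an event is $\Ind\{\cdot\}$, and $\Id$ is an identity matrix. The principal submatrix of $M$ indexed by $\cB$ is $M_\cB$. An empty determinant equals $1$. Inequalities between vectors hold entrywise.

\section{Statistical Model}\label{sec:model}

\subsection{Problem formulation}

Let $\mathcal V$ be the vertex set of a graph and $\mathcal T$ a time domain. There are $I$ sample points $(v_i,t_i)\in\mathcal V\times\mathcal T$, indexed by $\cH=\{1,\dots,I\}$, with $p$-values $P_i\in[0,1]$. The null region is $\cH_0\subset\cH$, and $\cH_1=\cH\setminus\cH_0$. The false discovery proportion of a set $\cS$ is $\FDP(\cS)=|\cS\cap\cH_0|/\max(1,|\cS|)$. A rule with rejection set $\cR$ has
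\[
\FDR=\E\,\FDP(\cR),\qquad \pow=\E\frac{|\cR\cap\cH_1|}{\max(1,|\cH_1|)}.
\]
In the finite-sample results, the sample points and $\cH_0$ are fixed.

\begin{Assumption}\label{asp:null}
The variables $P_i$, $i\in\cH_0$, are independent of one another and of $(P_j)_{j\in\cH_1}$. Each has a non-decreasing density on $[0,1]$.
\end{Assumption}

The alternative $p$-values may have any joint distribution. The hierarchical model of \cite{Jian} satisfies Assumption~\ref{asp:null} conditionally on the signal, the sample points and the true hypotheses.

\subsection{From the oracle to a graph filter}\label{sec:filter}

In the Beta model of \cite[Section~IV]{Jian}, a bandlimited signal $\gamma$ determines $\beta_i=(1+e^{-\gamma(v_i,t_i)})^{-1}$. Hypothesis $i$ is null with probability $\beta_i$, null $p$-values are uniform, and $\Prob(P_i\le p)=p^{\beta_i}$. The lfdr is therefore $p^{1-\beta_i}$. The oracle of \cite{Jian} rejects when the lfdr is at most a constant $\eta$. Its thresholds $s_i(\eta)=\eta^{1/(1-\beta_i)}$ satisfy
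\begin{equation}\label{eq:oracle}
s_i(\eta)=\eta\,\Prob\big(P_i\le s_i(\eta)\big).
\end{equation}
This relation is particular to the Beta family. For a null proportion $\pi_0$ and a marginal distribution function $F$, the lfdr $\pi_0/F'(p)$ equals $p/F(p)$ for all $p$ only if $F(p)=p^{\pi_0}$.

We replace the probability in \eqref{eq:oracle} with a local average of decisions. A \emph{kernel} is a symmetric $I\times I$ matrix $C$, chosen without looking at the $p$-values, such that
\[
0\le C_{ij}\le C_{ii}=1.
\]
Its degrees, filter and \emph{effective bandwidth} are
\[
d_i=\sum_jC_{ij},\qquad W_{ij}=\frac{C_{ij}}{d_i},\qquad K=\tr W=\sum_i\frac1{d_i}.
\]
The matrix $W$ is stochastic and similar to a symmetric matrix. Its eigenvalues $\mu_1,\dots,\mu_I\in[-1,1]$ form its frequency response.

Fix a \emph{gain} $\eta\in(0,1)$ and put $A=\eta W$. Call a set $\cS$ \emph{self-supporting} if $P_i\le(A\one_\cS)_i$ for all $i\in\cS$. Since $A$ is entrywise nonnegative, a union of self-supporting sets is self-supporting. The \emph{filtered BH rule} rejects the largest such set, denoted by $\cR=\cR(\eta)$. By maximality,
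\begin{equation}\label{eq:rule}
\hat s=\eta W\one_\cR,\qquad \cR=\{i:P_i\le\hat s_i\},
\end{equation}
which is the sample version of \eqref{eq:oracle}. The set $\cR(\eta)$ grows with $\eta$. To compute it, start from $\cS=\cH$ and repeatedly remove the indices with $P_i>(A\one_\cS)_i$. Only decisions are exchanged, and only between neighbors.

\begin{Example}\label{ex:kernels}
The following filters are covered.
\begin{enumerate}
\item The all-ones kernel gives BH at level $\eta$, with $K=1$. A \emph{block kernel}, made of $K$ all-ones diagonal blocks, gives $K$ separate BH procedures.
\item For any simple undirected graph on the sample points, take $C$ to be $\Id$ plus the adjacency matrix. Each threshold is then $\eta$ times the rejected fraction of the closed neighborhood.
\item On a vertex-transitive graph with Laplacian $S$, the heat filter $e^{-\tau S}$ is stochastic and positive semidefinite with constant diagonal. It is therefore the filter of a kernel.
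\item On a grid of vertices and times, the Kronecker product of a vertex kernel and a time kernel is a kernel. The frequency responses multiply.
\end{enumerate}
\end{Example}

Write $\cF=\cR\cap\cH_0$ for the set of false discoveries. The \emph{random walk on the discoveries} has transition matrix
\begin{equation}\label{eq:Q}
Q_{ij}=\frac{C_{ij}}{m_i}=\frac{A_{ij}}{\hat s_i},\qquad m_i=\sum_{l\in\cR}C_{il},\qquad i,j\in\cR.
\end{equation}
It can be computed from the data. The \emph{clusters} $\cR_1,\dots,\cR_J$ are the connected components of $\cR$, where $i$ and $j$ are adjacent if $C_{ij}>0$.

\section{Exact Error Laws and FDR Control}\label{sec:main}

We first derive the exact results for a fixed gain, and then choose the gain from the data.

\subsection{A determinant identity}

\begin{Theorem}\label{thm:identity}
Suppose Assumption~\ref{asp:null} holds with uniform nulls. For every $\cB\subset\cH_0$,
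\begin{equation}\label{eq:minor}
\E\big[\Ind\{\cB\subset\cR\}\det Q_\cB\big]=\det A_\cB .
\end{equation}
Consequently, for every $z\in\mathbb C$,
\begin{equation}\label{eq:charpoly}
\E\det(\Id-zQ_\cF)=\det(\Id-z\eta W_{\cH_0}).
\end{equation}
\end{Theorem}

The size and shape of $\cF$ depend on the alternative $p$-values, but the right-hand sides do not. For BH, every entry of $Q$ is $1/|\cR|$, so $\det(\Id-Q_\cF)=1-\FDP(\cR)$. Then \eqref{eq:charpoly} reads $\FDR=\eta|\cH_0|/I$.

The BH formula says that a uniformly chosen discovery is false with a known probability. Its counterpart for a general filter concerns a sample spread over all the clusters. A random set $\cY$ is a determinantal point process (DPP) with matrix $M$ if $\Prob(\cB\subset\cY)=\det M_\cB$ for all $\cB$. Such sets are used for sampling graph signals in \cite{Tremblay}.

\begin{Corollary}\label{cor:dpp}
In the setting of Theorem~\ref{thm:identity}, let $C$ be positive semidefinite. Given the data, draw a DPP $\cY\subset\cR$ with matrix $Q$. Then $\cY$ almost surely meets every cluster, and the unconditional law of $\cY\cap\cH_0$ is the DPP with matrix $\eta W_{\cH_0}$. In particular, the number of clusters contained in $\cH_0$ is stochastically at most a sum of independent Bernoulli variables with means $\eta\mu_1,\dots,\eta\mu_I$.
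\end{Corollary}

Block kernels attain the last bound under the global null.

\subsection{The worst-case FDR}

For a general kernel, $1-\det(\Id-Q_\cF)$ is no longer the false discovery proportion. We show that it is always an upper bound, which gives the main result.

\begin{Theorem}\label{thm:worst}
Under Assumption~\ref{asp:null}, for every kernel and every $\eta\in(0,1)$,
\begin{equation}\label{eq:worst}
\FDR\le\E\max_{c\le J}\FDP(\cR_c)\le1-\det(\Id-\eta W_{\cH_0}),
\end{equation}
where an empty maximum is $0$. Both inequalities are equalities if the nulls are uniform and all alternative $p$-values equal $1$. The largest FDR over all null regions and all distributions satisfying Assumption~\ref{asp:null} is
\begin{equation}\label{eq:spectral}
1-\prod_{k=1}^I(1-\eta\mu_k),
\end{equation}
and it is attained under the global null with uniform $p$-values.
\end{Theorem}

Thus each frequency contributes the factor $1-\eta\mu_k$. When the response is nonnegative, the worst-case FDR equals the familywise error rate of independent tests, one per frequency, at levels $\eta\mu_k$. Theorem~\ref{thm:worst} does not require a nonnegative response. For comparison, $\hat s_i\le A_{ii}|\cR|$, so the argument of \cite{BR} gives $\FDR\le\eta\tr W_{\cH_0}$. This is the first-order term in $\eta$ of \eqref{eq:worst}.

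The theorem also shows that a fixed gain cannot give both FDR control and much adaptation.

\begin{Corollary}\label{cor:fixed}
If \eqref{eq:spectral} is at most $\alpha<1$, then $\eta K\le-\ln(1-\alpha)$. Moreover, $\cR$ is contained in the rejection set of weighted BH at level $-\ln(1-\alpha)$ with the fixed weights $w_i=1/(Kd_i)$, which sum to one.
\end{Corollary}

\subsection{Choice of the gain and testing procedure}

The worst case in \eqref{eq:spectral} occurs when there is no signal. With many discoveries, the number of false ones exceeds the sum of the null thresholds only slightly.

\begin{Theorem}\label{thm:excess}
Suppose Assumption~\ref{asp:null} holds and $r=\E|\cR|>0$. Then
\begin{equation}\label{eq:excess}
\E|\cF|-\E\sum_{i\in\cH_0}\hat s_i\le\sqrt{2\eta K r\ln(I/r)}.
\end{equation}
For $\eta=1/2$ and all positive integers $K$ and $k$, there is an instance with $I=6kK$ in which the left-hand side is at least $c\sqrt{KI}$, where $c>0$ is an absolute constant.
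\end{Theorem}

Since $r\ln(I/r)\le I/e$, these instances attain \eqref{eq:excess} up to a constant factor. If all degrees are equal, then $\sum_i\hat s_i=\eta|\cR|$. The marginal FDR $\E|\cF|/r$ is then at most $\eta+\sqrt{2\eta K\ln(I/r)/r}$.

The same argument gives an observable bound on $|\cF|$. Fix $\alpha\in(0,1)$ and put
\[
L=\ln(2I^3/\alpha),\qquad \kappa=\min\{1,(KL/I)^{1/3}\}.
\]
With $\cR$, $\hat s$ and $Q$ computed at gain $\eta$, define
\begin{equation}\label{eq:U}
U(\eta)=\frac1\kappa\sum_i\hat s_i\Ind\{P_i>1-\kappa\}+2\kappa|\cR|+\frac L{2\kappa}\Big(\tr Q+\frac K\kappa\Big).
\end{equation}
The first term estimates the sum of the null thresholds in the manner of Storey \cite{Storey}. Let $\hat\eta$ be the largest $\eta\in\{1/I,\dots,(I-1)/I\}$ such that
\[
U(\eta)\le\alpha(1-1/I)\,|\cR(\eta)|.
\]
The \emph{calibrated rule} rejects $\cR(\hat\eta)$, or nothing if no such gain exists.

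\begin{Theorem}\label{thm:control}
Under Assumption~\ref{asp:null}, for every kernel and every $I$, the calibrated rule satisfies $\FDR\le\alpha$ and $\Prob(\FDP>\alpha)\le\alpha/I$.
\end{Theorem}

To study power, we let $I\to\infty$. The graph, the kernel and the deterministic parameters $\beta_i$ may all change with $I$.

\begin{Assumption}\label{asp:beta}
There is a constant $b\in(0,1/2)$ such that the following hold.
\begin{enumerate}
\item[(i)] The pairs consisting of a hypothesis and its $p$-value are independent and follow the Beta model of Section~\ref{sec:filter}, with $\beta_i\in[b,1-b]$.
\item[(ii)] The degrees satisfy $d_{\min}/\ln I\to\infty$ and $d_{\max}/d_{\min}=O(1)$.
\item[(iii)] $I^{-1}\sum_{i,j}W_{ij}|\beta_i-\beta_j|\to0$.
\end{enumerate}
\end{Assumption}

Condition (iii) holds for bandlimited signals. Indeed, suppose the sampled signal $\gamma$ is uniformly bounded and lies in the span of the eigenvectors of $W$ with $\mu_k\ge1-\epsilon_I$, where $\epsilon_I\to0$. Then $\sum_{i,j}C_{ij}(\gamma_i-\gamma_j)^2\le2\epsilon_I\sum_id_i\gamma_i^2$, and (iii) follows from (ii) and the Cauchy--Schwarz inequality.

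The asymptotic regime of \cite{Jian}, with a fixed graph, a compact time interval and a continuous $\gamma$, is also covered, conditionally on $\gamma$ and the sample points. Split the samples at each vertex into consecutive blocks of sizes between $\lceil\sqrt I\rceil$ and $2\lceil\sqrt I\rceil$, and use the block kernel. Only a bounded number of blocks span a time longer than any given $\delta>0$, so (iii) follows from uniform continuity.

Let $\eta^*$ be the largest $\eta\in(0,1]$ with $\sum_i\beta_is_i(\eta)\le\alpha\sum_is_i(\eta)^{\beta_i}$. The oracle of \cite{Jian} at marginal FDR level $\alpha$ has marginal power
\[
\pow^*=\frac{\sum_i\big(s_i(\eta^*)^{\beta_i}-\beta_is_i(\eta^*)\big)}{\sum_i(1-\beta_i)}.
\]

\begin{Theorem}\label{thm:power}
Under Assumption~\ref{asp:beta}, the calibrated rule satisfies $\liminf_{I\to\infty}(\pow-\pow^*)\ge0$.
\end{Theorem}

Unlike the guarantee in \cite[Theorem~3]{Jian}, Theorem~\ref{thm:control} holds at every sample size and needs no model for the alternatives. Theorem~\ref{thm:power} allows the effective bandwidth to grow at any rate $o(I/\ln I)$, and no density is fitted. It is restricted to the Beta family, whereas the theory in \cite{Jian} also covers other parametric families.

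\section{Numerical Results}\label{sec:num}

The values in this section are evaluations of exact formulas, not simulations.

Consider first a cyclic time axis with $I\ge2K-1$ points, where $K$ is an integer. The Fej\'er filter is nonnegative and bandlimited, with response $\max(0,1-|k|/K)$ at frequency $k$ and effective bandwidth $K$. By Theorem~\ref{thm:worst}, its worst-case FDR is
\[
1-(1-\eta)\prod_{k=1}^{K-1}(1-\eta k/K)^2,
\]
whatever the value of $I$. Table~\ref{tab:fejer} compares this with the trace bound.

\begin{table}[!htb]
\centering
\caption{Worst-case FDR of the Fej\'er filter at gain $\eta=0.1$}\label{tab:fejer}
\begin{tabular}{lccccc}
\toprule
Effective bandwidth $K$ & 1 & 2 & 5 & 10 & 20\\
\midrule
Trace bound $\eta K$ & 0.1 & 0.2 & 0.5 & 1 & 2\\
Exact value \eqref{eq:spectral} & 0.100 & 0.188 & 0.404 & 0.645 & 0.874\\
\bottomrule
\end{tabular}
\end{table}

Next, take the path $1$--$2$--$3$ with the second kernel of Example~\ref{ex:kernels}. Let $\cH_0=\{1,3\}$ with uniform nulls, and let $P_2=\eta$. All three hypotheses are rejected with probability $\eta^2$, and then $\det(\Id-Q_\cF)=1/4$. A single null is rejected alone with probability $\eta(1-\eta)$, and then the determinant is $0$. Otherwise nothing is rejected. The expected determinant is $\eta^2/4+1-\eta=(1-\eta/2)^2$, as \eqref{eq:charpoly} requires. The FDR is $\eta-\eta^2/3$, below the bound $\eta-\eta^2/4$ in \eqref{eq:worst}.

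Finally, the symmetry of $C$ cannot be dropped from Theorem~\ref{thm:worst}. Take three uniform nulls on a directed triangle and one alternative with $p$-value $0$. Let each null average its own decision, that of its successor and that of the alternative. As $\eta\to1$, the FDR tends to $3/4$, while the right-hand side of \eqref{eq:worst} tends to $1-(8-1)/27=20/27<3/4$.

\section{Conclusion}\label{sec:conc}

We have studied the rule whose thresholds are a graph filter of its own decisions. It contains BH as the zero-frequency case, and the exact error formula for BH extends to it as a determinant identity. Its worst-case FDR is a product over the frequency response, and a calibrated gain gives finite-sample control with oracle power in the Beta model. The constants in \eqref{eq:U} are conservative, so the calibrated rule needs large neighborhoods to be useful. Our proofs require independent nulls and a nonnegative filter. We do not know whether \eqref{eq:worst} remains true under positive dependence, as it does for BH \cite{BY}.

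\appendices

\section{Preliminaries}

We use the following facts about DPPs on a finite set \cite{HKPV}. If $M$ is diagonally similar to a symmetric matrix with spectrum in $[0,1]$, then a DPP $\cY$ with matrix $M$ exists and its law is unique. It satisfies $\Prob(\cY\cap\cB=\emptyset)=\det(\Id-M_\cB)$. Its size is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $M$. We also use Hadamard's inequality: the determinant of a positive semidefinite matrix is at most the product of its diagonal entries.

For $i\in\cH_0$, let $F_i$ be the distribution function of $P_i$. Under Assumption~\ref{asp:null} it is convex. Hence $F_i(u)/u$ is non-decreasing and at most $1$ on $(0,1]$.

\begin{Lemma}\label{lem:delete}
Let $M$ be entrywise nonnegative with row sums at most $1$, and let $M'$ be obtained by deleting row and column $i$. Then $\det(\Id-M)\le\det(\Id-M')$.
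\end{Lemma}
\begin{proof}
For $0\le z<1$, the matrix $\Id-zM$ is invertible, so its determinant is positive by continuity from $z=0$. Cramer's rule gives
\[
\frac{\det(\Id-zM')}{\det(\Id-zM)}=\sum_{l\ge0}z^l(M^l)_{ii}\ge1.
\]
Multiply by the denominator and let $z\to1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:identity} and Corollary~\ref{cor:dpp}}

Let $X_i=1/\hat s_i$ if $i\in\cR$, and $X_i=0$ otherwise. This is well defined because $\hat s_i\ge A_{ii}>0$ on $\cR$.

\begin{Lemma}\label{lem:product}
Under Assumption~\ref{asp:null}, $\E\prod_{i\in\cB}X_i\le1$ for every $\cB\subset\cH_0$, with equality if the nulls are uniform.
\end{Lemma}
\begin{proof}
Let $\cR^\cB$ be the rejection set after the $p$-values in $\cB$ are replaced with $0$, and let $\tau=A\one_{\cR^\cB}$. Then $\tau$ is independent of $(P_i)_{i\in\cB}$. The set $\cR\cup\cB$ is self-supporting for the modified $p$-values, so $\cR\cup\cB\subset\cR^\cB$. Hence $\hat s\le\tau$, and $0<\tau_i<1$ for $i\in\cB$.

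If $\cB\subset\cR$, then $P_i\le\hat s_i\le\tau_i$ for all $i\in\cB$. Conversely, suppose $P_i\le\tau_i$ for all $i\in\cB$. Then $\cR^\cB$ is self-supporting for the original $p$-values. It follows that $\cR=\cR^\cB\supset\cB$ and $\hat s=\tau$. Therefore
\begin{equation}\label{eq:loo}
\prod_{i\in\cB}X_i=\prod_{i\in\cB}\frac{\Ind\{P_i\le\tau_i\}}{\tau_i}.
\end{equation}
Given $\tau$, the right-hand side has expectation $\prod_{i\in\cB}F_i(\tau_i)/\tau_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
By \eqref{eq:Q}, $\Ind\{\cB\subset\cR\}\det Q_\cB=\det A_\cB\prod_{i\in\cB}X_i$. Lemma~\ref{lem:product} gives \eqref{eq:minor}. Expanding in principal minors,
\[
\det(\Id-zQ_\cF)=\sum_{\cB\subset\cH_0}(-z)^{|\cB|}\,\Ind\{\cB\subset\cR\}\det Q_\cB .
\]
Its expectation is $\sum_{\cB\subset\cH_0}(-z)^{|\cB|}\det A_\cB=\det(\Id-zA_{\cH_0})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dpp}]
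The stochastic matrix $Q$ is diagonally similar to the positive semidefinite matrix $(C_{ij}/\sqrt{m_im_j})_{i,j\in\cR}$. Its spectrum therefore lies in $[0,1]$, and $\cY$ exists. Likewise, there is a DPP $\cY'$ on $\cH$ with matrix $A$.

Each $Q_{\cR_c}$ is stochastic, so $\cY$ misses $\cR_c$ with conditional probability $\det(\Id-Q_{\cR_c})=0$. By \eqref{eq:minor}, $\Prob(\cB\subset\cY)=\det A_\cB$ for all $\cB\subset\cH_0$. Thus $\cY\cap\cH_0$ has the law of $\cY'\cap\cH_0$. The number of clusters contained in $\cH_0$ is at most $|\cY\cap\cH_0|$, which is stochastically at most $|\cY'|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:worst} and Corollary~\ref{cor:fixed}}

Lemma~\ref{lem:hadamard} compares the determinant with the false discovery proportion. It uses the rank-one perturbation from the proof of \cite[Theorem~1.2]{KNS}. Lemma~\ref{lem:conservative} extends one direction of \eqref{eq:charpoly} to non-uniform nulls.

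\begin{Lemma}\label{lem:hadamard}
For every realization, $\det(\Id-Q_\cF)\le\prod_{c\le J}\big(1-\FDP(\cR_c)\big)$.
\end{Lemma}
\begin{proof}
The matrix $Q_\cF$ is block diagonal over the clusters. Fix a cluster $\cS$, and let $\cB=\cS\cap\cH_0$ and $n=|\cB|$. It suffices to show that
\begin{equation}\label{eq:cluster}
0\le\det(\Id-Q_\cB)\le1-n/|\cS|.
\end{equation}
We may assume $n\ge1$. Put $G=\diag(m_i)_{i\in\cB}-C_\cB$, so that $\det(\Id-Q_\cB)=\det G/\prod_{i\in\cB}m_i$. Since $C$ is symmetric and $m_i=\sum_{j\in\cS}C_{ij}$ for $i\in\cS$,
\[
x^\top Gx=\frac12\sum_{i,j\in\cB}C_{ij}(x_i-x_j)^2+\sum_{i\in\cB}\sum_{j\in\cS\setminus\cB}C_{ij}x_i^2 .
\]
Hence $G$ is positive semidefinite, and $\one^\top G\one\le n(|\cS|-n)$ because $C_{ij}\le1$.

If $G$ is singular, \eqref{eq:cluster} holds. Otherwise $|\cS|>n$, and the Cauchy--Schwarz inequality gives
\[
\one^\top G^{-1}\one\ge\frac{n^2}{\one^\top G\one}\ge\frac n{|\cS|-n}.
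\]
Since $C_{ii}=1$, the positive definite matrix $G+\one\one^\top$ has diagonal entries $m_i$. By Hadamard's inequality,
\[
\prod_{i\in\cB}m_i\ge\det(G+\one\one^\top)=(1+\one^\top G^{-1}\one)\det G\ge\frac{|\cS|}{|\cS|-n}\det G .
\]
This proves \eqref{eq:cluster}.
\end{proof}

\begin{Lemma}\label{lem:conservative}
Under Assumption~\ref{asp:null}, $\E\det(\Id-Q_\cF)\ge\det(\Id-A_{\cH_0})$.
\end{Lemma}
\begin{proof}
Condition on the alternative $p$-values. We compute $\cR$ by lowering one threshold at a time. Start from $u=\one$, and write $\cS=\{i:P_i\le u_i\}$ for the current set. While some $i\in\cS$ has $u_i>(A\one_\cS)_i$, take the smallest such $i$ and lower $u_i$ to $u_i'=(A\one_\cS)_i>0$.

Each step preserves the relations $u\ge A\one_\cS$ and $\cR\subset\cS$. Between two changes of $\cS$, each coordinate is lowered at most once, so the number of steps is bounded. At the end, $u_i=(A\one_\cS)_i$ on $\cS$. Thus $\cS$ is self-supporting, $\cS=\cR$, and $u=\hat s$ on $\cR$.

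For $i\in\cH_0$, let $x_i=\Ind\{P_i\le u_i\}/u_i$, and let $\Delta=\det(\Id-\diag(x)A_{\cH_0})$. Initially $\Delta=\det(\Id-A_{\cH_0})$, and finally $\Delta=\det(\Id-Q_\cF)$. A step at an alternative leaves $\Delta$ unchanged.

Consider a step at a null $i$. We have $\Delta=\det(\Id-M)$, where $M=(A_{jl}/u_j)_{j,l\in\cS\cap\cH_0}$ has row sums at most $1$. The determinant is affine in $x_i$. By Lemma~\ref{lem:delete}, its value at $x_i=0$ is at least its current value, so its slope is nonpositive. The history of the algorithm confines the null $p$-values to a product of intervals whose $i$th factor is $[0,u_i]$. The new value of $x_i$ therefore has conditional mean
\[
\frac{F_i(u_i')}{u_i'F_i(u_i)}\le\frac1{u_i}=x_i .
\]
Hence $\Delta$ is a submartingale. There are finitely many histories, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
If $\cR\neq\emptyset$, then $\FDP(\cR)$ is a weighted average of the $\FDP(\cR_c)$. By Lemma~\ref{lem:hadamard},
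\[
\FDP(\cR)\le\max_c\FDP(\cR_c)\le1-\prod_c\big(1-\FDP(\cR_c)\big)\le1-\det(\Id-Q_\cF).
\]
Taking expectations and applying Lemma~\ref{lem:conservative} gives \eqref{eq:worst}.

If all alternative $p$-values equal $1$, none is rejected, because $\hat s_i\le\eta<1$. Then $Q_\cF=Q$ is stochastic, and every term in the last display equals $\Ind\{\cR\ne\emptyset\}$. For uniform nulls, \eqref{eq:charpoly} gives equality in \eqref{eq:worst}. Finally, Lemma~\ref{lem:delete} shows that $\det(\Id-A_{\cH_0})$ is smallest for $\cH_0=\cH$, where it equals $\prod_k(1-\eta\mu_k)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
The singleton $\{i\}$ is self-supporting when $P_i\le\eta/d_i$. Under the global null with uniform $p$-values, this gives
\[
1-\alpha\le\Prob(\cR=\emptyset)\le\prod_i(1-\eta/d_i)\le e^{-\eta K}.
\]
For any data and any $i\in\cR$, we then have $P_i\le\eta|\cR|/d_i\le-\ln(1-\alpha)\,w_i|\cR|$. Weighted BH rejects the union of all sets with this property.
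\end{proof}

\section{Proof of Theorems~\ref{thm:excess} and~\ref{thm:control}}

For $\lambda>0$ and $j\in\cH$, define
\[
Z_j=\prod_{i\in\cH_0}e^{-\lambda A_{ij}}(1+\lambda A_{ij}X_i).
\]

\begin{Lemma}\label{lem:Z}
Under Assumption~\ref{asp:null}, $\E Z_j\le1$ for every $j$. For every realization,
\begin{equation}\label{eq:basic}
|\cF|\le\sum_{i\in\cH_0}\hat s_i+\frac\lambda2\tr Q_\cF+\frac1\lambda\sum_{j\in\cR}\ln Z_j .
\end{equation}
\end{Lemma}
\begin{proof}
Expanding the product and applying Lemma~\ref{lem:product} to each term gives
\[
\E Z_j\le\prod_{i\in\cH_0}e^{-\lambda A_{ij}}(1+\lambda A_{ij})\le1.
\]
By \eqref{eq:rule} and \eqref{eq:Q},
\[
\sum_{j\in\cR}\ln Z_j=\sum_{i\in\cF}\sum_{j\in\cR}\ln(1+\lambda Q_{ij})-\lambda\sum_{i\in\cH_0}\hat s_i .
\]
We have $\sum_jQ_{ij}=1$ and $Q_{ij}\le Q_{ii}$, so $\sum_jQ_{ij}^2\le Q_{ii}$. The inequality $\ln(1+x)\ge x-x^2/2$ for $x\ge0$ now gives \eqref{eq:basic}.
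\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:excess}]
By Lemma~\ref{lem:product}, $\E\tr Q_\cF=\sum_{i\in\cH_0}A_{ii}\E X_i\le\eta K$. Since $\ln Z_j\le\ln(I/r)-1+rZ_j/I$,
\[
\E\sum_{j\in\cR}\ln Z_j\le r\ln(I/r)-r+\frac rI\sum_{j\in\cH}\E Z_j\le r\ln(I/r).
\]
Taking expectations in \eqref{eq:basic} and then the infimum over $\lambda$ gives \eqref{eq:excess}.

For the lower bound, let $\eta=1/2$ and use $K$ blocks of size $6k$. In each block, place $3k$ uniform nulls and $3k$ alternatives with $p$-value $1/3$. Within a block, the rule is BH with critical values $j/(12k)$. Fix a null $i$, and let $\tau_i$ be its threshold when $P_i$ is set to $0$. The proof of Lemma~\ref{lem:product} gives $\Prob(i\in\cR)=\E\tau_i$ and $\tau_i\ge\hat s_i$. Consider the event that
\begin{enumerate}
\item $P_i>1/2$;
\item exactly $k-1$ other nulls in the block are at most $1/3$;
\item for each $l$, the $l$th smallest of the remaining $2k$ nulls exceeds $1/3+l/(12k)$.
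\end{enumerate}
By Stirling's formula, the second condition has probability at least $c_1/\sqrt k$ for an absolute $c_1>0$. Given the first two conditions, the remaining nulls are uniform on $(1/3,1]$. After rescaling, the third condition says that BH at level $1/4$ rejects none of them. This has probability $3/4$ by Theorem~\ref{thm:worst}.

On this event, setting $P_i=0$ puts $4k$ of the block's $p$-values in $[0,1/3]$, so $\tau_i\ge1/3$. With the original $P_i$, for each $4k\le j\le6k$, fewer than $j$ of them are at most $j/(12k)$. Thus $\hat s_i<1/3$, so at most $k-1$ hypotheses in the block are rejected and $\hat s_i\le1/12$. Hence $\E(\tau_i-\hat s_i)\ge3c_1/(32\sqrt k)$. Summing over the $3kK$ nulls gives a constant multiple of $K\sqrt k=\sqrt{KI/6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Take $\lambda=L/\kappa$ and $Y_i=\Ind\{P_i>1-\kappa\}$. For a null $i$, we have $\Prob(Y_i=1)\ge\kappa$, so $\E e^{-wY_i}\le\exp(-\kappa w+\kappa w^2/2)$ for $w\ge0$. By independence, each variable
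\[
Z_j'=\exp\Big(\lambda\sum_{i\in\cH_0}W_{ij}\Big(1-\frac{Y_i}\kappa\Big)-\frac{\lambda^2}{2\kappa}\sum_{i\in\cH_0}W_{ij}^2\Big)
\]
has mean at most $1$. By Markov's inequality and a union bound, outside an event of probability at most $2I^2e^{-L}=\alpha/I$, we have $\ln Z_j\le L$ and $\ln Z_j'\le L$ for all $j$ and all gains in the grid.

Assume these inequalities hold. Multiply $\ln Z_j'\le L$ by $\eta/\lambda$ and sum over $j\in\cR$. Since $\sum_{i,j}W_{ij}^2\le\sum_i1/d_i=K$, we obtain
\[
\sum_{i\in\cH_0}\hat s_i\le\frac1\kappa\sum_i\hat s_iY_i+\frac{\lambda K}{2\kappa}+\kappa|\cR| .
\]
Together with \eqref{eq:basic} and $\tr Q_\cF\le\tr Q$, this gives $|\cF|\le U(\eta)$ at every gain in the grid. The calibrated rule thus has $\FDP\le\alpha(1-1/I)$ with probability at least $1-\alpha/I$. Both claims follow.
\end{proof}

\section{Proof of Theorem~\ref{thm:power}}

Put $c_0=\alpha^{1/b}$. Then $s_i(\eta)\in[c_0,1]$ for $\eta\in[\alpha,1]$. We abbreviate ``with probability tending to one'' as w.h.p.

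\begin{Lemma}\label{lem:consistent}
Suppose Assumption~\ref{asp:beta} holds, and let $\eta=\eta_I\in[\alpha,1)$ be deterministic. There are deterministic vectors $\bar s\in[c_0,1]^I$ such that $\max_i|\hat s_i/\bar s_i-1|\to0$ in probability and $I^{-1}\sum_i|\bar s_i-s_i(\eta)|\to0$.
\end{Lemma}
\begin{proof}
For $u\in(0,\infty)^I$, define the monotone maps
\[
\Phi(u)_i=\eta\sum_jW_{ij}u_j^{\beta_j},\qquad \hat\Phi(u)_i=\eta\sum_jW_{ij}\Ind\{P_j\le u_j\},
\]
and use the same formula for $\hat\Phi$ on nonnegative vectors. Then $\E\hat\Phi(u)\le\Phi(u)$, with equality if $u\le\one$, and $\hat\Phi(\hat s)=\hat s$ by \eqref{eq:rule}. Since $\sum_jW_{ij}^2\le1/d_{\min}$, Hoeffding's inequality gives, for deterministic $u$ and fixed $\zeta>0$,
\begin{equation}\label{eq:hoeffding}
\Prob\big(\|\hat\Phi(u)-\E\hat\Phi(u)\|_\infty>\zeta\big)\le2Ie^{-2\zeta^2d_{\min}}\to0 .
\end{equation}
Because $\eta c_0^{1-b}\ge c_0$, the continuous map $\Phi$ sends $[c_0,1]^I$ into itself. Let $\bar s$ be a fixed point in this cube.

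Fix $a\in(0,1)$. Then $\Phi(a\bar s)\ge a^{1-b}\bar s$, so \eqref{eq:hoeffding} gives $\hat\Phi(a\bar s)\ge a\bar s$ w.h.p. On this event, $\{j:P_j\le a\bar s_j\}$ is self-supporting, and hence $\hat s\ge\hat\Phi(a\bar s)\ge a\bar s$.

Now fix $a>1$. Then $\Phi(a\bar s)\le a^{1-b}\bar s$, so $\hat\Phi(a\bar s)\le a^{1-b/2}\bar s$ w.h.p. On this event, $\hat s\le a\bar s$ implies $\hat s=\hat\Phi(\hat s)\le a^{1-b/2}\bar s$. We always have $\hat s\le\bar s/c_0$. Applying the implication a fixed number $l$ of times gives $\hat s\le c_0^{-(1-b/2)^l}\bar s$ w.h.p. This factor tends to $1$ as $l\to\infty$, which proves the first claim.

For the second claim, write $s_i=s_i(\eta)$ and $y_i=\bar s_i/s_i\in[c_0,1/c_0]$. By \eqref{eq:oracle}, $\eta s_j^{\beta_j}=s_j$, so the fixed-point equation becomes
\[
y_i=\sum_jW_{ij}\frac{s_j}{s_i}\,y_j^{\beta_j}.
\]
For $y\ge c_0$, concavity gives $|y^{\beta_j}-1|\le|y^{1-b}-1|\le\theta|y-1|$, where $\theta=(1-c_0^{1-b})/(1-c_0)<1$. The map $\beta\mapsto\eta^{1/(1-\beta)}$ is Lipschitz on $[b,1-b]$, uniformly in $\eta\in[\alpha,1]$. Hence, for a constant $c_2$ depending only on $\alpha$ and $b$,
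\[
|y_i-1|\le\theta\sum_jW_{ij}|y_j-1|+c_2\sum_jW_{ij}|\beta_i-\beta_j| .
\]
Multiply by $d_i$, sum over $i$, and use $\sum_id_iW_{ij}=d_j$. This gives
\[
(1-\theta)\,d_{\min}\sum_i|y_i-1|\le c_2\,d_{\max}\sum_{i,j}W_{ij}|\beta_i-\beta_j| .
\]
Conditions (ii) and (iii) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $q_i(\eta)=s_i(\eta)^{\beta_i}=\eta^{\beta_i/(1-\beta_i)}$, and define
\[
g(\eta)=\frac1I\sum_i\big(\beta_is_i(\eta)-\alpha q_i(\eta)\big),\qquad T(\eta)=\frac1I\sum_i\big(q_i(\eta)-\beta_is_i(\eta)\big).
\]
Differentiation gives $\beta_is_i'=\eta q_i'$, and $bc_0\le q_i'\le1/(b\alpha)$ on $[\alpha,1]$. On that interval, therefore,
\begin{equation}\label{eq:derivatives}
g'(\eta)\ge(\eta-\alpha)bc_0,\qquad 0\le T'(\eta)\le1/(b\alpha).
\end{equation}
Since $s_i=\eta q_i$, we have $g(\alpha')\le0$ for $\alpha'=\min\{1,\alpha/(1-b)\}$. Thus $\eta^*\ge\alpha'>\alpha$.

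Fix $0<\epsilon<(\alpha'-\alpha)/3$. For large $I$, choose a grid point $\eta_0\in[\eta^*-2\epsilon,\eta^*-\epsilon]$. By \eqref{eq:derivatives} and $g(\eta^*)\le0$,
\begin{equation}\label{eq:margin}
g(\eta_0)\le-\epsilon^2bc_0 .
\end{equation}

Evaluate all quantities at $\eta_0$. For each fixed $a\in(1/2,1)$, Lemma~\ref{lem:consistent} shows that w.h.p.
\[
\{i:P_i\le a\bar s_i\}\subset\cR\subset\{i:P_i\le\bar s_i/a\}.
\]
The sizes of the two bounding sets, and of their intersections with $\cH_1$, are sums of independent indicators. Their means are uniformly Lipschitz in each threshold on $[c_0/2,\infty)$. Applying Chebyshev's inequality and the second claim of Lemma~\ref{lem:consistent}, and letting $a\to1$, we obtain
\begin{equation}\label{eq:counts}
\frac{|\cR|}I=\frac1I\sum_iq_i+o_{\Prob}(1),\qquad \frac{|\cR\cap\cH_1|}I=T(\eta_0)+o_{\Prob}(1).
\end{equation}

We next evaluate $U(\eta_0)$. Since $1\le K\le I/d_{\min}$, we have $\kappa\to0$ and $\kappa I\to\infty$, and $KL=\kappa^3I$ for large $I$. The indicators $Y_i=\Ind\{P_i>1-\kappa\}$ are independent with means $\kappa(\beta_i+O(\kappa))$. Hence $(\kappa I)^{-1}\sum_i\bar s_iY_i$ has variance $O(1/(\kappa I))$. By Lemma~\ref{lem:consistent},
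\[
\frac1{\kappa I}\sum_i\hat s_iY_i=\frac1I\sum_i\beta_is_i+o_{\Prob}(1).
\]
Moreover, $\tr Q=\sum_{i\in\cR}\eta_0/(d_i\hat s_i)\le2K/c_0$ w.h.p. The remaining terms in \eqref{eq:U} are therefore $O_{\Prob}(\kappa I)$. It follows that
\[
\frac1I\Big(U(\eta_0)-\alpha(1-1/I)|\cR(\eta_0)|\Big)=g(\eta_0)+o_{\Prob}(1).
\]
By \eqref{eq:margin}, this is negative w.h.p. In that case $\hat\eta\ge\eta_0$, so $\cR(\hat\eta)\supset\cR(\eta_0)$.

Finally, $|\cH_1|/I=I^{-1}\sum_i(1-\beta_i)+o_{\Prob}(1)$, and $I^{-1}\sum_i(1-\beta_i)\ge b$. Combining \eqref{eq:derivatives} and \eqref{eq:counts} with bounded convergence gives
\[
\liminf_{I\to\infty}(\pow-\pow^*)\ge-\frac{2\epsilon}{b^2\alpha}.
\]
Letting $\epsilon\to0$ completes the proof.
\end{proof}

\end{document}
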